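# POINTWISE AND UNIFORM STOCHASTIC EQUICONTINUITY FOR STATISTICS OF BOUNDED ORDER

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Stochastic equicontinuity is what allows an estimator to be substituted for a parameter in a random function. It comes in two forms. The pointwise form, as in Pollard (1984), controls oscillation near one fixed parameter value, and is enough for handling consistent estimators. The uniform form controls oscillation near all values at once, and is the one used for uniform convergence and functional central limit theorems. Newey (1989), in characterizing uniform convergence by the second form, remarks that the two differ only in whether a certain random bound may depend on the parameter.

The difference is real, even on a compact set. If $z_1$ is uniform on $[0,1]$, the function $\max\{1-n|\theta-z_1|,0\}$ is stochastically equicontinuous at every $\theta\in[0,1]$ and converges pointwise to zero, yet its maximum is always one. Its spike has a random location, which a small neighborhood of any fixed point is likely to miss. Here the spike is produced by a single observation. This paper asks whether, for objects like those in Newey's applications, it can be produced in any other way.

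The answer is that it cannot. Consider a statistic of independent observations that is a sum of terms, each involving a bounded number of them. On a compact metric space such a statistic is uniformly stochastically equicontinuous if and only if it is stochastically equicontinuous at each point and no single observation has a nonnegligible effect on its oscillation. Moreover, the pointwise condition need only hold with positive probability, and this probability may vary with the point. No moment, entropy, symmetry, or identical distribution condition is imposed, and the normalization is arbitrary. The bound on the order is essential: on every uncountable compact metric space the result fails for orders that grow, however slowly.

The closest earlier result appears to be that of Itô and Nisio (1968). They showed that the oscillation of a mean-square continuous Gaussian process is nonrandom, so that almost sure continuity at each point implies continuity of the paths. Cambanis, Nolan, and Rosiński (1990) study the oscillation of infinitely divisible processes, and Borell (1984) gives zero-one laws for polynomial chaos. Those results concern one fixed process, while here the statistic and the distribution of the data may change arbitrarily with the sample size. For sums of uniformly small terms, the passage from the pointwise to the uniform form can be deduced from the concentration inequality of Talagrand (1996). For higher orders, the limit theorems of Arcones and Giné (1993) use conditions on the whole parameter set, and I know of no earlier reduction to conditions at single points.

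The proof borrows from Boucheron, Bousquet, Lugosi, and Massart (2005) and Adamczak (2006) the idea of controlling the supremum of a polynomial by suprema of its derivatives. Applying such inequalities to the pieces of one finite cover costs a power of the logarithm of the number of pieces, and a pointwise condition says nothing about that number. The new step is to observe that the derivatives inherit the pointwise condition, so that they can be eliminated one order at a time, with a new cover for each order. The reduction to positive probability uses the invariance principle of Mossel, O'Donnell, and Oleszkiewicz (2010), combined as in their paper with the inequality of Carbery and Wright (2001).

The general results are in Section 2. Section 3 shows that, under envelope conditions, the root-$n$ functional central limit theorem for i.i.d. averages and U-statistics can be checked one point at a time. Section 4 shows that this is false for degenerate U-statistics, even with a bounded continuous kernel. It also treats Gaussian data and nonparametric two-stage least squares with nonrandom instruments.

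## 2. Generic Localization of Stochastic Equicontinuity

Let $\Theta$ be a parameter set with metric $d$, and let $\hat Q_n(\theta)$ be a real function of $\theta$ and the data. Any centering or scaling is taken to be part of $\hat Q_n$. The following convention is maintained throughout. For every value of the data $\hat Q_n$ is bounded in $\theta$. Also, there is a countable set $\Theta_n$ such that each $\theta$ is the limit of a nonrandom sequence in $\Theta_n$ along which $\hat Q_n$ converges to $\hat Q_n(\theta)$, whatever the data. This holds for continuous functions on a compact set, and it makes suprema over open sets countable.

The function $\hat Q_n$ is *stochastically equicontinuous at* $\theta$ if for each $\varepsilon>0$ there is an open set $\mathcal N$ containing $\theta$ with

$$\limsup_n \operatorname{Prob}\Big(\sup_{\theta'\in\mathcal N}|\hat Q_n(\theta')-\hat Q_n(\theta)|>\varepsilon\Big)<\varepsilon .$$

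Let $\omega_n(\delta)=\sup_{d(\theta,\theta')<\delta}|\hat Q_n(\theta)-\hat Q_n(\theta')|$. The function is *uniformly stochastically equicontinuous* if for each $\varepsilon>0$ there is $\delta>0$ with

$$\limsup_n \operatorname{Prob}(\omega_n(\delta)>\varepsilon)<\varepsilon. \tag{2.1}$$

This is the form used by Andrews (1992). For compact $\Theta$ it is equivalent to Assumption 3 of Newey (1989). In one direction take his bound $\Delta_n(\varepsilon)$ to be $\omega_n(\delta)$, and in the other take $\delta$ to be a Lebesgue number of a finite cover by his neighborhoods.

The first two assumptions describe the setting.

**Assumption 1:** (Compactness) The metric space $\Theta$ is compact.

**Assumption 2:** (Bounded Order) There is an integer $r\ge1$ such that for every $n$ the observations $z_1,\dots,z_n$ are independent and

$$\hat Q_n(\theta)=\sum_{I\subset\{1,\dots,n\},\ |I|\le r} m_{nI}(z_I,\theta), \tag{2.2}$$

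where $z_I=(z_t)_{t\in I}$ and $m_{nI}$ is measurable in $z_I$.

The distributions of the observations may depend on $n$ and $t$, and their number may be any finite number depending on $n$. Averages, U-statistics, V-statistics, quadratic forms, and fixed polynomials in these all have bounded order.

The next assumption is weaker than stochastic equicontinuity at each point.

**Assumption 3:** (Pointwise Equicontinuity with Positive Probability) For each $\theta$ there is $p(\theta)>0$ such that for every $\varepsilon>0$ some open set $\mathcal N$ containing $\theta$ satisfies

$$\liminf_n \operatorname{Prob}\Big(\sup_{\theta'\in\mathcal N}|\hat Q_n(\theta')-\hat Q_n(\theta)|\le\varepsilon\Big)\ge p(\theta). \tag{2.3}$$

To state the last assumption, let $z_1',\dots,z_n'$ be an independent copy of the data, and let $D_{nt}(\theta)$ be the change in $\hat Q_n(\theta)$ when $z_t$ alone is replaced by $z_t'$. Define

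$$J_n=\max_t\sup_\theta|D_{nt}(\theta)|,\qquad J_n(\delta)=\max_t\sup_{d(\theta,\theta')<\delta}|D_{nt}(\theta)-D_{nt}(\theta')| .$$

**Assumption 4:** (No Influential Observation) For each $\varepsilon>0$ there is $\delta>0$ with $\limsup_n\operatorname{Prob}(J_n(\delta)>\varepsilon)<\varepsilon$.

A sufficient condition is $J_n=o_p(1)$. This can often be checked from an envelope, with no reference to the size of $\Theta$. No rate is required of $J_n$. In particular, the $o(n^{-1/2})$ bound that would give concentration for a general function of the data is not needed.

**Theorem 1:** *If Assumptions 1 and 2 hold, then $\hat Q_n$ is uniformly stochastically equicontinuous if and only if Assumptions 3 and 4 hold.*

All proofs are collected in the Appendix.

One consequence is that, for statistics of bounded order, Newey's characterization of uniform convergence can be stated with a pointwise equicontinuity condition. Let $\bar Q_n(\theta)$ be nonrandom.

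**Corollary 2.1:** *Let Assumptions 1 and 2 hold and let $\{\bar Q_n\}$ be equicontinuous. Then $\sup_\theta|\hat Q_n(\theta)-\bar Q_n(\theta)|=o_p(1)$ if and only if $\hat Q_n(\theta)-\bar Q_n(\theta)=o_p(1)$ for each $\theta$, Assumption 3 holds, and $J_n=o_p(1)$.*

Newey's Corollary 2.1 requires a single Lipschitz constant that is bounded in probability. Here the constant may depend on the point.

**Corollary 2.2:** *Let Assumptions 1, 2, and 4 hold and let $\{\bar Q_n\}$ be equicontinuous. Suppose that for each $\theta$, $\hat Q_n(\theta)-\bar Q_n(\theta)=o_p(1)$ and there is $B_n(\theta)=O_p(1)$ with $|\hat Q_n(\theta')-\hat Q_n(\theta)|\le B_n(\theta)d(\theta,\theta')$ for all $\theta'$. Then $\sup_\theta|\hat Q_n(\theta)-\bar Q_n(\theta)|=o_p(1)$.*

The argument also applies to estimators with random limits, such as arise under the weak identification of Stock and Wright (2000). Compactness can then be replaced by tightness, and exceptional points can be allowed.

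**Corollary 2.3:** *Let $\Theta$ be complete and separable, and let Assumptions 2 and 4 hold. Suppose that $\hat\theta_n$ converges in distribution to a law $\mu$, that the condition of Assumption 3 holds at $\mu$-almost every $\theta$, and that $d(\hat\theta_n,\tilde\theta_n)=o_p(1)$. Then $\hat Q_n(\hat\theta_n)-\hat Q_n(\tilde\theta_n)$ converges to zero in outer probability.*

It remains to ask whether some restriction like Assumption 2 is needed. Unless the parameter set is countable, it is.

**Theorem 2:** *Let Assumption 1 hold.*

*(i) If $\Theta$ is countable, then any sequence of random functions that is stochastically equicontinuous at each point is uniformly so.*

*(ii) If $\Theta$ is uncountable and $r_n\to\infty$, then there are continuous $\hat Q_n$ of the form (2.2), with i.i.d. data and $r_n$ in place of $r$, that converge pointwise in probability to zero, are stochastically equicontinuous at each point, and have $J_n=o_p(1)$, but are not uniformly stochastically equicontinuous.*

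## 3. Generic Functional Central Limit Theorems

This section specializes Theorem 1 to i.i.d. data with the usual root-$n$ scaling. Weak convergence refers to the space of bounded functions on $\Theta$ with the supremum norm.

The first result is for sample averages. Let

$$\hat Q_n(\theta)=n^{-1/2}\sum_{t=1}^n\{q(z_t,\theta)-E[q(z_t,\theta)]\},\qquad M(z)=\sup_\theta|q(z,\theta)-E[q(z_1,\theta)]|.$$

**Corollary 3.1:** *Let Assumption 1 hold, let the data be i.i.d., and let $E[q(z_1,\theta)^2]<\infty$ for each $\theta$. Then $\hat Q_n$ converges weakly to a Gaussian process with continuous paths if and only if Assumption 3 holds and $u^2\operatorname{Prob}(M(z_1)>u)\to0$ as $u\to\infty$.*

Necessity of the tail condition is well known; see van der Vaart and Wellner (1996, Section 2.3). The corollary says that it is the only requirement involving all of $\Theta$ at once.

The second result is for U-statistics. Let $m(z_1,\dots,z_r,\theta)$ be symmetric in its data arguments, and let $U_n(\theta)$ be the average of $m(z_I,\theta)$ over all sets $I$ of size $r$.

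**Corollary 3.2:** *Let Assumption 1 hold, let the data be i.i.d., and suppose $|m(z_1,\dots,z_r,\theta)|\le M(z_1,\dots,z_r)$ for a symmetric $M$ with $E[M^2]<\infty$. Then $\hat Q_n=\sqrt n\,(U_n-E[U_n])$ converges weakly to a Gaussian process with continuous paths if and only if Assumption 3 holds.*

No separate condition is placed on the remainder terms of the Hoeffding decomposition.

## 4. Examples

It might be thought that Assumption 4 could be replaced by a requirement that the individual terms in (2.2) be small. The first example shows otherwise. A kernel $m(z,\tilde z,\theta)$ is degenerate if $E[m(z,z_1,\theta)]=0$ for all $z$ and $\theta$. The natural scaling is then

$$\hat Q_n(\theta)=n^{-1}\sum_{t<s}m(z_t,z_s,\theta). \tag{4.1}$$

**Theorem 3:** *There are a compact set $\Theta\subset\mathbb R^2$, an i.i.d. sequence, and a bounded, symmetric, degenerate kernel, continuous in $\theta$ and not depending on $n$, for which (4.1) is stochastically equicontinuous at every point but not uniformly.*

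Thus Corollary 3.2 has no counterpart for the degenerate scaling. One observation appears in $n-1$ terms of (4.1), and together these can make a spike.

The second example shows that Gaussian data need no condition on either influence or dependence. It covers, for instance, quadratic criteria for Gaussian time series with long memory or unit roots, and it extends the continuity conclusion of Itô and Nisio (1968) to sequences of polynomials.

**Corollary 4.1:** *Let Assumption 1 hold. For each $n$ and $\theta$, let $\hat Q_n(\theta)$ be a polynomial of degree at most $r$ in a finite-dimensional Gaussian vector $X_n$ with arbitrary dimension, mean, and covariance. Then $\hat Q_n$ is uniformly stochastically equicontinuous if and only if Assumption 3 holds.*

The third example is the nonparametric two-stage least squares criterion discussed by Newey (1989). Here $\theta$ is a function. Take the instruments to be nonrandom and the first stage to be a linear smoother, so that the criterion is

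$$S_n(\theta)=n^{-1}\sum_{t=1}^n\Big(y_t-\sum_{s=1}^n w_{nts}\theta(x_s)\Big)^2$$

with nonrandom weights.

**Corollary 4.2:** *Let $\Theta$ be a set of bounded measurable functions that is compact in the supremum norm. Suppose the pairs $(y_t,x_t)$ are independent, the $y_t^4$ are uniformly integrable, and the absolute row and column sums of the weights are uniformly bounded. Then $\hat Q_n=\sqrt n\,(S_n-E[S_n])$ is uniformly stochastically equicontinuous if and only if Assumption 3 holds.*

## Appendix

The proof of Theorem 1 rests on five lemmas. Throughout, $C$ denotes a constant depending at most on $r$.

Identify a set $T\subset\{1,\dots,n\}$ with its indicator vector $y$. Consider a function $g(T)=\sum_{S\subset T}a_S$ with $a_S=0$ for $|S|>r$. For any real $s$,

$$g=\sum_S b_S(s)\prod_{t\in S}(y_t-s),\qquad b_S(s)=\sum_{R\supset S}a_R\,s^{|R\setminus S|}.$$

Define $\Phi(s)=\sum_S b_S(s)^2$, $|g|_*^2=\max_{0\le s\le1}\Phi(s)$, and $\partial_tg(T)=g(T\cup\{t\})-g(T\setminus\{t\})$. Then

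$$|g|_*^2\ge\sum_Sa_S^2,\qquad |\partial_tg|_*^2=\max_{0\le s\le1}\sum_{S\ni t}b_S(s)^2\ge\sum_{S\ni t}a_S^2. \tag{A.1}$$

Make $T$ random by drawing $s$ uniformly from $[1/3,2/3]$ and then including each $t$ independently with probability $s$.

**Lemma A.1:** *(i) There is $c\in(0,1)$, depending only on $r$, with $\operatorname{Prob}(|g(T)|\ge c|g|_*)\ge c$.*

*(ii) For each $p\in(0,1]$ there is $\gamma>0$, depending only on $p$ and $r$, such that $|g|_*>0$ and $\max_t|\partial_tg|_*\le\gamma|g|_*$ imply $\operatorname{Prob}(|g(T)|\le\gamma|g|_*)\le p$.*

Proof: Normalize $|g|_*=1$. If the set $\{s\in[1/3,2/3]:\Phi(s)\le u\}$ has measure $\lambda>0$, it contains $2r+1$ points separated by at least $\lambda/(2r+1)$. Since $\Phi$ has degree at most $2r$, Lagrange interpolation gives $1\le(2r+1)u\{(2r+1)/\lambda\}^{2r}$. Hence $\lambda\le Cu^{1/(2r)}$.

Given $s$, the variables $\xi_t=(y_t-s)/\sqrt{s(1-s)}$ are independent, standardized, and bounded by $\sqrt2$. Also $g=\sum_Sc_S\prod_{t\in S}\xi_t$, with $c_S^2=\{s(1-s)\}^{|S|}b_S(s)^2$. Therefore

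$$v(s):=E[g^2\mid s]\ge(2/9)^r\Phi(s),\qquad\sum_{S\ni t}c_S^2\le|\partial_tg|_*^2 .$$

It follows that for each $p$ there is $\kappa>0$, depending only on $p$ and $r$, with $\operatorname{Prob}(v(s)<\kappa)\le p/2$.

For (i), take $p=1$. Hypercontractivity gives $E[g^4\mid s]\le Cv(s)^2$ (O'Donnell, 2014, Chapter 10). The Paley–Zygmund inequality then gives $\operatorname{Prob}(g^2\ge v(s)/2\mid s)\ge1/(4C)$, which proves (i).

For (ii), fix $s$ with $v(s)\ge\kappa$ and let $\tau^2=\operatorname{Var}(g\mid s)$. It suffices to show $\operatorname{Prob}(|g|\le\gamma\mid s)\le p/2$. If $\tau^2\le pv(s)/16$, then $E[g\mid s]^2\ge v(s)/2$, and Chebyshev's inequality gives the bound for $\gamma\le\sqrt{\kappa/8}$.

Otherwise $\tau^2\ge p\kappa/16$, and two published results apply. By Mossel, O'Donnell, and Oleszkiewicz (2010, Theorem 2.1), for a multilinear polynomial of degree at most $r$ with unit variance and $\max_t\sum_{S\ni t}c_S^2\le\eta$, replacing the $\xi_t$ by independent standard normals changes the distribution function by at most $C\eta^{1/(8r)}$. By Carbery and Wright (2001), a nonzero polynomial $P$ of degree at most $r$ in standard normals satisfies $\operatorname{Prob}(|P|\le uE[P^2]^{1/2})\le Cu^{1/r}$. Applied to $g/\tau$, these give

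$$\operatorname{Prob}(|g|\le\gamma\mid s)\le C(\gamma/\tau)^{1/(4r)}+C(\gamma/\tau)^{1/r},$$

which is at most $p/2$ for $\gamma$ small. ∎

A *family* will mean a countable set $F$ of statistics $f(z)$ of order at most $r$, in the sense of (2.2), with $\sup_{f\in F}|f(z)|$ finite for every $z$. Let $z^T$ be the sample with $z_t'$ in place of $z_t$ for $t\in T$. Define

$$g_f(T)=f(z^T),\qquad a_S(f)=\sum_{R\subset S}(-1)^{|S\setminus R|}f(z^R).$$

Then $g_f(T)=\sum_{S\subset T}a_S(f)$. Also $a_S(f)=0$ for $|S|>r$, because each term of $f$ omits some index in $S$. The following are functions of $(z,z')$, with suprema over an empty family equal to zero:

$$\sigma_j(F)=\sup_f\Big(\sum_{|S|=j}a_S(f)^2\Big)^{1/2},\qquad J(F)=\sup_f\max_t|a_{\{t\}}(f)|,$$

$$V(F)=\sup_f|g_f|_*,\qquad \rho(F)=\sup_f\max_t|\partial_tg_f|_* .$$

Note that $\sigma_0(F)=\sup_f|f(z)|$ and $\sigma_{r+1}(F)=0$. By (A.1), $J(F)$ and every $\sigma_j(F)$ are at most $V(F)$.

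**Lemma A.2:** *With $c$, $p$, and $\gamma$ as in Lemma A.1, every family and every $\varepsilon>0$ satisfy*

$$\operatorname{Prob}(V>\varepsilon)\le c^{-1}\operatorname{Prob}(\sigma_0>c\varepsilon), \tag{A.2}$$

$$\operatorname{Prob}(\rho>\varepsilon)\le c^{-1}\operatorname{Prob}(J>c\varepsilon), \tag{A.3}$$

$$\operatorname{Prob}(V\le\varepsilon)\ge\operatorname{Prob}(\sigma_0\le\gamma\varepsilon)-\operatorname{Prob}(\rho>\gamma\varepsilon)-p. \tag{A.4}$$

Proof: Draw $T$ independently of $(z,z')$. Then $(z^T,z^{T^c})$ has the distribution of $(z,z')$. Condition on $(z,z')$.

If $V>\varepsilon$, some $f$ has $|g_f|_*>\varepsilon$. By Lemma A.1(i), $\sup_f|f(z^T)|>c\varepsilon$ with conditional probability at least $c$. Integrating gives (A.2). The same argument applied to $\partial_tg_f$ gives (A.3), since $|\partial_tg_f(T)|$ is at most the value of $J$ at $(z^T,z^{T^c})$.

If $V>\varepsilon$ and $\rho\le\gamma\varepsilon$, then Lemma A.1(ii) applies to any $f$ with $|g_f|_*>\varepsilon$. So $\sup_f|f(z^T)|\le\gamma\varepsilon$ has conditional probability at most $p$, and integrating gives (A.4). ∎

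Let $\operatorname{av}_x$ denote the average over $x$ in a cube $\{0,1\}^m$, with the data held fixed.

**Lemma A.3:** *For each $k$ let $X_k(x)$ be a polynomial of degree at most $2r$ on a cube, with random coefficients in a seminormed space. Suppose the distribution of $\|X_k(x)\|$ does not depend on $x$ and converges to the point mass at zero. Then $\operatorname{av}_x\|X_k(x)\|^2=o_p(1)$.*

Proof: For such polynomials $\operatorname{av}_x\|X_k\|^4\le C(\operatorname{av}_x\|X_k\|^2)^2$ (de la Peña and Giné, 1999, Section 3.2). By the Paley–Zygmund inequality, if $\operatorname{av}_x\|X_k\|^2>2\varepsilon^2$ then $\|X_k(x)\|>\varepsilon$ on a fraction at least $1/(4C)$ of the cube. Hence

$$\operatorname{Prob}(\operatorname{av}_x\|X_k\|^2>2\varepsilon^2)\le4C\operatorname{Prob}(\|X_k(0)\|>\varepsilon)\to0. \qquad ∎$$

In the next two lemmas $F_k$ is a sequence of families. The number and the distribution of the observations may depend on $k$.

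**Lemma A.4:** *Let $0\le j\le r$. If $J(F_k)=o_p(1)$ and $\sigma_{j+1}(F_k)=o_p(1)$, then the difference between two independent copies of $\sigma_j(F_k)$ is $o_p(1)$.*

Proof: Suppress $k$. Let $(\tilde z,\tilde z')$ be an independent copy of $(z,z')$. For $x\in\{0,1\}^n$ define samples $u(x)$, $u'(x)$, $u''(x)$ by

$$(u_t,u_t',u_t'')=(z_t,z_t',\tilde z_t)\ \text{ if }x_t=0,\qquad (u_t,u_t',u_t'')=(\tilde z_t,\tilde z_t',z_t)\ \text{ if }x_t=1 .$$

For each $x$ these are three independent copies of $z$. Let $a_S(f,x)$ and $H(x)$ be $a_S(f)$ and $\sigma_j(F)$ computed from the pair $(u(x),u'(x))$. Let $x^t$ be $x$ with coordinate $t$ reversed. The Poincaré inequality on the cube gives

$$W:=\operatorname{av}_x(H-\operatorname{av}_xH)^2\le\tfrac12\operatorname{av}_x\sum_t\{H(x)-H(x^t)\}_+^2 . \tag{A.5}$$

Fix $x$ and $f$. With sums restricted to $|S|=j$, define

$$h(x)^2=\sum_Sa_S(f,x)^2,\qquad\alpha_t^2=\sum_{S\ni t}a_S(f,x)^2,\qquad\beta_t^2=\sum_{S\not\ni t}\{a_S(f,x^t)-a_S(f,x)\}^2 .$$

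Discarding the sets that contain $t$ and using the triangle inequality gives $h(x^t)\ge\{h(x)^2-\alpha_t^2\}^{1/2}-\beta_t$. Thus $h(x)-h(x^t)\le\alpha_t^2/h(x)+\beta_t$ when $h(x)>0$. Since $\sum_t\alpha_t^2=jh(x)^2$,

$$\sum_t\{h(x)-h(x^t)\}_+^2\le2j\max_t\alpha_t^2+2\sum_t\beta_t^2, \tag{A.6}$$

and this is trivially true when $h(x)=0$. Let $\alpha(x)=\sup_f\max_t\alpha_t$. By (A.1), $\alpha(x)$ is at most the value of $\rho(F)$ at $(u(x),u'(x))$.

To bound the last sum in (A.6), for $\zeta\in\{0,1\}^n$ let $u^\zeta$ have coordinate $u_t'$ when $\zeta_t=0$ and $u_t''$ when $\zeta_t=1$. Let $G(x,\zeta)$ be $\sigma_{j+1}(F)$ computed from the pair $(u(x),u^\zeta(x))$. Suppose $t\notin S$, $\zeta=0$ on $S$, and $\zeta_t=1$. Then $a_S(f,x^t)-a_S(f,x)$ equals $a_{S\cup\{t\}}(f)$ computed from that pair. For a given set $R=S\cup\{t\}$, these restrictions on $\zeta$ are mutually exclusive for different $t\in R$, and each holds on a fraction $2^{-j-1}$ of the cube. Therefore

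$$\sum_t\beta_t^2\le2^{j+1}\operatorname{av}_\zeta G(x,\zeta)^2 .$$

Now $h(x^t)\le H(x^t)$ for every $f$. Letting $f$ vary so that $h(x)\to H(x)$, eqs. (A.5) and (A.6) give

$$W\le j\operatorname{av}_x\alpha(x)^2+2^{j+1}\operatorname{av}_{x,\zeta}G(x,\zeta)^2. \tag{A.7}$$

Each of $\alpha$ and $G$ is a seminorm of an array of coefficients indexed by $(f,S)$. Each coefficient is a sum of terms depending on at most $r$ of the pairs $(x_t,\zeta_t)$, so the arrays are polynomials of degree at most $2r$. For fixed $(x,\zeta)$ both pairs of samples have the distribution of $(z,z')$. Also $\rho(F)=o_p(1)$ by (A.3), and $\sigma_{j+1}(F)=o_p(1)$ by hypothesis. Lemma A.3 and (A.7) then give $W=o_p(1)$.

Finally, let $\bar x$ be $x$ with all coordinates reversed. For every $x$, $H(x)$ and $H(\bar x)$ are independent copies of $\sigma_j(F)$, and $\operatorname{av}_x\{H(x)-H(\bar x)\}^2\le4W$. Hence their difference $Y$ satisfies $E[\min(1,Y^2)]\le E[\min(1,4W)]\to0$. ∎

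**Lemma A.5:** *Suppose $J(F_k)=o_p(1)$. Suppose also that for each $\varepsilon>0$ there are an integer $L$ and subfamilies $F_{k1},\dots,F_{kL}$, with union $F_k$ for all large $k$, such that $\liminf_k\operatorname{Prob}(V(F_{kl})\le\varepsilon)>0$ for each $l$. Then $\sigma_0(F_k)=o_p(1)$.*

Proof: It will be shown by downward induction that $\sigma_j(F_k)=o_p(1)$ for each $j$. This holds for $j=r+1$. Suppose it holds for $j+1$. Fix $\varepsilon$ and the corresponding subfamilies. Since $J$ and $\sigma_{j+1}$ can only decrease on passing to a subfamily, Lemma A.4 applies to each sequence $F_{kl}$. By independence of the two copies,

$$\operatorname{Prob}(\sigma_j(F_{kl})>2\varepsilon)\,\operatorname{Prob}(\sigma_j(F_{kl})\le\varepsilon)\to0 .$$

The second factor is eventually bounded away from zero, because $\sigma_j\le V$. So the first converges to zero. Since $\sigma_j(F_k)=\max_l\sigma_j(F_{kl})$ for large $k$, and $L$ does not depend on $k$, it follows that $\operatorname{Prob}(\sigma_j(F_k)>2\varepsilon)\to0$. As $\varepsilon$ was arbitrary, the induction is complete. ∎

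**Proof of Theorem 1:** Consider necessity first. Assumption 3 is immediate from (2.1). Let $F$ consist of the increments $\hat Q_n(\theta)-\hat Q_n(\theta')$ with $\theta,\theta'\in\Theta_n$ and $d(\theta,\theta')<\delta$. Then $\sigma_0(F)=\omega_n(\delta)$ and $J(F)=J_n(\delta)$. By (A.2) and $J\le V$,

$$\operatorname{Prob}(J_n(\delta)>\varepsilon)\le c^{-1}\operatorname{Prob}(\omega_n(\delta)>c\varepsilon),$$

so (2.1) gives Assumption 4.

For sufficiency a more general statement will be shown, in which $\Theta$ need not be compact. Let Assumptions 2 and 4 hold, and let $K$ be a compact set at each point of which the condition of Assumption 3 holds. Let $\omega_n(K,\delta)$ be defined like $\omega_n(\delta)$, with the added restriction $d(\theta,K)<\delta$. The claim is that for each $\eta>0$ there is $\delta>0$ with

$$\limsup_n\operatorname{Prob}(\omega_n(K,\delta)>\eta)<\eta. \tag{A.8}$$

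Taking $K=\Theta$ then gives the theorem.

If the claim fails, there are $\eta>0$ and $n_k\uparrow\infty$ with $\operatorname{Prob}(\omega_{n_k}(K,1/k)>\eta)\ge\eta/2$ for all $k$. Let $F_k$ consist of the increments of $\hat Q_{n_k}$ that enter $\omega_{n_k}(K,1/k)$, with arguments in $\Theta_{n_k}$. Assumption 4 and monotonicity of $J_n(\delta)$ in $\delta$ give $J(F_k)=o_p(1)$. Hence $\rho(F_k)=o_p(1)$ by (A.3).

Fix $\varepsilon>0$. For $\theta\in K$ let $\gamma$ be the constant of Lemma A.1 for $p=p(\theta)/2$. Choose $\mathcal N(\theta)$ to satisfy (2.3) with $\gamma\varepsilon/2$ in place of $\varepsilon$. Let $F_{k\theta}$ consist of the members of $F_k$ with both arguments in $\mathcal N(\theta)$. Then $\liminf_k\operatorname{Prob}(\sigma_0(F_{k\theta})\le\gamma\varepsilon)\ge p(\theta)$, so (A.4) gives

$$\liminf_k\operatorname{Prob}(V(F_{k\theta})\le\varepsilon)\ge p(\theta)/2>0 .$$

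Finitely many of the sets $\mathcal N(\theta)$ cover $K$. By compactness there is $\delta_0>0$ such that every ball of radius $\delta_0$ centered in $K$ lies in one of them. For $2/k<\delta_0$ the corresponding subfamilies therefore have union $F_k$. Lemma A.5 gives $\omega_{n_k}(K,1/k)=\sigma_0(F_k)=o_p(1)$, a contradiction. ∎

**Proof of Corollary 2.1:** By Newey (1989, Theorem 1), whose proof does not use continuity of $\hat Q_n$, uniform convergence is equivalent to pointwise convergence together with (2.1). Since $J_n(\delta)\le2J_n$, sufficiency follows from Theorem 1, as does necessity of Assumption 3. Necessity of $J_n=o_p(1)$ follows from (A.2) applied to the family $\{\hat Q_n(\theta)-\bar Q_n(\theta):\theta\in\Theta_n\}$. ∎

**Proof of Corollary 2.2:** Choose $b>0$ with $\liminf_n\operatorname{Prob}(B_n(\theta)\le b)\ge1/2$. The ball of radius $\varepsilon/b$ about $\theta$ satisfies (2.3) with $p(\theta)=1/2$. Apply Theorem 1 and then Newey (1989, Theorem 1). ∎

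**Proof of Corollary 2.3:** Fix $\eta>0$. By inner regularity there is a compact $K$ with $\mu(K)>1-\eta$, at each point of which the condition of Assumption 3 holds. Take $\delta$ from (A.8). By the portmanteau theorem, $\liminf_n\operatorname{Prob}(d(\hat\theta_n,K)<\delta)>1-\eta$. Also $d(\hat\theta_n,\tilde\theta_n)<\delta$ with probability approaching one. So for large $n$, $|\hat Q_n(\hat\theta_n)-\hat Q_n(\tilde\theta_n)|\le\eta$ outside an event of probability at most $3\eta$. ∎

**Proof of Theorem 2:** For (i), enumerate $\Theta$ and choose the neighborhood of the $i$th point for the tolerance $\varepsilon2^{-i}$. If $\delta$ is a Lebesgue number of a finite subcover, then $\limsup_n\operatorname{Prob}(\omega_n(\delta)>2\varepsilon)\le\varepsilon$.

For (ii), $\Theta$ contains a copy of the Cantor set, so by the Tietze theorem there is a continuous map $\psi$ of $\Theta$ onto $[0,1]$. Let $P_k$ be a polynomial within $1/k$ of $\max\{1-k|u|,0\}$ on $[-k,k]$, and let $L_k=\max_{[-k,k]}|P_k'|$. Let $k_n\to\infty$ so slowly that $L_{k_n}/\sqrt n\to0$ and, for large $n$, $P_{k_n}$ has degree at most $r_n$. With i.i.d. symmetric signs $z_t$, put

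$$Z_n=n^{-1/2}\sum_tz_t,\qquad\hat Q_n(\theta)=P_{k_n}(Z_n-\psi(\theta)),$$

taking $\hat Q_n=0$ for the finitely many remaining $n$. This has order at most $r_n$.

With probability approaching one $|Z_n|\le k_n-3$, and the rest of the argument takes place on this event. There $J_n\le2L_{k_n}/\sqrt n$. On the neighborhood $\{\theta':|\psi(\theta')-\psi(\theta)|<\eta\}$, $|\hat Q_n|\le1/k_n$ unless $|Z_n-\psi(\theta)|\le\eta+1/k_n$. By the central limit theorem the exception has limiting probability less than $\eta$. This gives stochastic equicontinuity at $\theta$ and convergence of $\hat Q_n(\theta)$ to zero.

However, $\sup_\theta\hat Q_n(\theta)\ge1-1/k_n$ whenever $Z_n\in[0,1]$. So the convergence is not uniform, and by Newey (1989, Theorem 1) eq. (2.1) fails. ∎

**Proof of Corollary 3.1:** On a compact metric space, weak convergence to a process with continuous paths is equivalent to finite-dimensional convergence together with (2.1) (van der Vaart and Wellner, 1996, Section 1.5). The finite-dimensional limits here are Gaussian. The tail condition gives $J_n\le n^{-1/2}\max_t\{M(z_t)+M(z_t')\}=o_p(1)$, so sufficiency follows from Theorem 1.

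Conversely, (2.1) gives Assumptions 3 and 4. Finite variance gives $\max_t|D_{nt}(\theta)|=o_p(1)$ for each $\theta$. Applying this on a finite $\delta$-net and using Assumption 4 shows that $J_n=o_p(1)$. By independence across $t$, $n\operatorname{Prob}(\sup_\theta|D_{n1}(\theta)|>\varepsilon)\to0$. This probability is at least

$$\operatorname{Prob}(M(z_1)>2\varepsilon\sqrt n)\operatorname{Prob}(M(z_1)\le\varepsilon\sqrt n),$$

and the tail condition follows. ∎

**Proof of Corollary 3.2:** The finite-dimensional distributions have Gaussian limits, possibly degenerate (Serfling, 1980, Chapter 5). By Theorem 1 it suffices to show $J_n=o_p(1)$. Let $A_{nt}$ be the average of $M(z_I)$ over the sets $I$ of size $r$ that contain $t$, and let $A_{nt}'$ be the same average with $z_t'$ in place of $z_t$. Then

$$J_n\le rn^{-1/2}\max_t(A_{nt}+A_{nt}').$$

All of these averages have the distribution of $A_{n1}$. By Jensen's inequality $A_{n1}^2$ is bounded by an average of copies of $M^2$, so it is uniformly integrable. Therefore

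$$n\operatorname{Prob}(A_{n1}>\varepsilon\sqrt n)\le\varepsilon^{-2}E[A_{n1}^21(A_{n1}>\varepsilon\sqrt n)]\to0. \qquad ∎$$

**Proof of Theorem 3:** For $k\ge1$ choose distinct numbers $y_{kj}\in(2^{-k},2^{1-k})$, $1\le j\le2^{2^k}$. Let $\Theta$ consist of the segment $[0,1]\times\{0\}$ and the points $\theta_{kij}=(i2^{-k},y_{kj})$, $1\le i\le2^k$. This set is compact, and each $\theta_{kij}$ is isolated.

An observation $z$ consists of mutually independent variables $e_{kj}$ and $v_k$. The $e_{kj}$ are symmetric signs. The variable $v_k$ takes each of the values $\pm1,\dots,\pm2^k$ with probability $4^{-k}/2$, and is zero otherwise. Since $\operatorname{Prob}(v_k\ne0)=2^{-k}$, the sample space can be restricted so that only finitely many $v_k$ are nonzero. Put $a_{ki}=1(v_k=i)-1(v_k=-i)$ and

$$m(z,\tilde z,\theta_{kij})=a_{ki}(z)e_{kj}(\tilde z)+a_{ki}(\tilde z)e_{kj}(z),$$

with $m=0$ on the segment. This kernel is bounded, symmetric, and degenerate. It is continuous in $\theta$ because it vanishes for all large $k$. With $A_{ki}=\sum_ta_{ki}(z_t)$ and $R_{kj}=\sum_te_{kj}(z_t)$,

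$$\hat Q_n(\theta_{kij})=A_{ki}R_{kj}/n-\sum_ta_{ki}(z_t)e_{kj}(z_t)/n. \tag{A.9}$$

Equicontinuity at the isolated points is trivial. For a point $(u,0)$ and $\ell\ge2$, let

$$\mathcal N_\ell=\{(x,y)\in\Theta:|x-u|<2^{-\ell},\ y<2^{-\ell}\}.$$

This set contains only levels $k>\ell$, and at level $k$ it contains at most $\pi2^k$ values of $i$, where $\pi=3\cdot2^{-\ell}$. Write $\lambda=n2^{-k}$. Then $E|A_{ki}|\le\lambda2^{-k}$ and $E[A_{ki}^4]\le\lambda2^{-k}+3\lambda^24^{-k}$. Summing over those $i$, and using the usual sub-Gaussian bound for a maximum of sums of signs, gives

$$E\max_i|A_{ki}|\le\min\{\pi\lambda,\ (\pi\lambda+3\pi\lambda^22^{-k})^{1/4}\},\qquad E\max_j|R_{kj}|/n\le\min\{1,2\lambda^{-1/2}\}.$$

The two maxima are independent. So the expected maximum of the first term in (A.9) at level $k$ is at most $\pi\lambda$ when $\lambda\le1$, and at most $2(\pi/\lambda+3\pi2^{-k})^{1/4}$ when $\lambda>1$. The second term is bounded in absolute value by $\sum_t1(v_k(z_t)\ne0)/n$, which has mean $2^{-k}$. As $k$ varies, $\lambda$ runs through a geometric progression. Summing over $k>\ell$ therefore gives

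$$E\sup_{\theta\in\mathcal N_\ell}|\hat Q_n(\theta)|\le C2^{-\ell/4}\quad\text{for all }n,$$

and stochastic equicontinuity at $(u,0)$ follows.

Now take $n=2^k$. With probability $(1-1/n)^{n-1}\ge e^{-1}$, exactly one observation $z_t$ has $v_k\ne0$. Independently, with probability $1-(1-2^{-n})^{2^n}\ge1-e^{-1}$, some $j$ has $e_{kj}(z_s)=1$ for all $s$. When both occur, $|\hat Q_n(\theta_{kij})|=(n-1)/n$ for $i=|v_k(z_t)|$. But $\hat Q_n(i2^{-k},0)=0$, and these two points are less than $2/n$ apart. Hence (2.1) fails. ∎

**Proof of Corollary 4.1:** Both conditions depend only on the distribution of $X_n$. Write $X_n$ as an affine function of a standard normal vector $Z$. Write each coordinate of $Z$ as $m^{-1/2}$ times a sum of $m$ independent standard normals, and take these summands as the observations. Then Assumption 2 holds.

For fixed $n$, the largest change in $Z$ from replacing one observation converges to zero in probability as $m\to\infty$. The coefficients of the polynomial are fixed linear combinations of finitely many of its values, so they are bounded in $\theta$. The map from $Z$ to $\hat Q_n(\cdot)$ is therefore uniformly continuous on bounded sets in the supremum norm. Thus $m=m_n$ can be chosen so that $\operatorname{Prob}(J_n>1/n)<1/n$, and Theorem 1 applies. ∎

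**Proof of Corollary 4.2:** Expanding the squares shows that Assumption 2 holds with $r=2$. Let $b$ be the product of the bound on the absolute row and column sums and $\sup_{\theta,x}|\theta(x)|$. Let $Y=\max_t\max(|y_t|,|y_t'|)$, which is $o_p(n^{1/4})$ by uniform integrability. Every residual in $S_n$ is at most $Y+b$ in absolute value, before and after one observation is replaced. The absolute changes in the residuals sum to at most $2(Y+b)$. Hence $J_n\le4(Y+b)^2/\sqrt n=o_p(1)$, and Theorem 1 applies. ∎

## References

Adamczak, R. (2006): "Moment Inequalities for U-Statistics," *Annals of Probability*, 34, 2288–2314.

Andrews, D.W.K. (1992): "Generic Uniform Convergence," *Econometric Theory*, 8, 241–257.

Arcones, M.A. and E. Giné (1993): "Limit Theorems for U-Processes," *Annals of Probability*, 21, 1494–1542.

Borell, C. (1984): "On Polynomial Chaos and Integrability," *Probability and Mathematical Statistics*, 3, 191–203.

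Boucheron, S., O. Bousquet, G. Lugosi, and P. Massart (2005): "Moment Inequalities for Functions of Independent Random Variables," *Annals of Probability*, 33, 514–560.

Cambanis, S., J.P. Nolan, and J. Rosiński (1990): "On the Oscillation of Infinitely Divisible and Some Other Processes," *Stochastic Processes and Their Applications*, 35, 87–97.

Carbery, A. and J. Wright (2001): "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.

de la Peña, V.H. and E. Giné (1999): *Decoupling: From Dependence to Independence*, New York: Springer.

Itô, K. and M. Nisio (1968): "On the Oscillation Functions of Gaussian Processes," *Mathematica Scandinavica*, 22, 209–223.

Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010): "Noise Stability of Functions with Low Influences: Invariance and Optimality," *Annals of Mathematics*, 171, 295–341.

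Newey, W.K. (1989): "Uniform Convergence in Probability and Stochastic Equicontinuity," Econometric Research Program Research Memorandum No. 342, Princeton University.

O'Donnell, R. (2014): *Analysis of Boolean Functions*, Cambridge: Cambridge University Press.

Pollard, D. (1984): *Convergence of Stochastic Processes*, New York: Springer.

Serfling, R.J. (1980): *Approximation Theorems of Mathematical Statistics*, New York: Wiley.

Stock, J.H. and J.H. Wright (2000): "GMM with Weak Identification," *Econometrica*, 68, 1055–1096.

Talagrand, M. (1996): "New Concentration Inequalities in Product Spaces," *Inventiones Mathematicae*, 126, 505–563.

van der Vaart, A.W. and J.A. Wellner (1996): *Weak Convergence and Empirical Processes*, New York: Springer.
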